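# Robust Exploration via Nested Epistemic-Risk-Seeking Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Donoghue (2023) cast exploration as a game between a policy and a risk-seeking parameter and bounded the Bayesian regret of its solution. That guarantee assumes a correct prior, optimism and strong duality. It grows with the number of states, and it has a linear error term when the policy class is restricted. We remove these limitations with an exponential utility that has a different temperature at each layer of the MDP. The agent holds a layerwise-independent prior $\phi$, while the environment may come from any unknown law $\psi$ with $\mathrm{KL}(\psi\|\phi)\le k$. After $N$ episodes of length $L$, its expected regret against the best policy in an arbitrary finite class $\Pi$ is at most
$$5B\sqrt{LCN(\log|\Pi|+2k)},$$
where $B$ bounds the return and $C$ is the coverability of $\Pi$ summed over layers. Under $\phi$, the same bound holds with probability $1-e^{-k}$. It involves neither the number of states nor the size of a model or value class. Thompson sampling fails this guarantee for exponentially many episodes, and the exponent of $k$ is optimal. For tabular problems, a count-based version of the game improves the original bound by a factor of $\sqrt L$, up to logarithms.

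## 1 Introduction

A reinforcement learning agent in a large environment cannot hope to learn the whole environment, and its designer cannot hope to specify the prior exactly. A useful exploration guarantee should therefore charge only for learning a good policy, and should degrade slowly when the prior is wrong.

Our starting point is the epistemic-risk-seeking game of O'Donoghue (2023), which grew out of K-learning (O'Donoghue, 2021). Theorem 1 of the 2023 paper assumes that the risk-seeking values are optimistic and that the game has no duality gap. It bounds the regret in one episode by an optimism term plus the distance from $\Pi$ to a soft-optimal policy. For a correct, layerwise-independent prior and bounded rewards, this gives regret $\tilde O(L\sqrt{|\mathcal S||\mathcal A|T})+\epsilon T$ after $T=NL$ steps. Here $\epsilon$ measures that distance, and it can be positive even when $\Pi$ contains an optimal policy.

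Other Bayesian analyses also assume a correct prior and pay for the size or dimension of the environment (Hao & Lattimore, 2022; Moradipari et al., 2023; Tarbouriech et al., 2023). This includes the bounds of Goo & Hong (2026), which are minimax optimal to leading order for tabular and linear mixture MDPs. Feel-good posterior sampling tolerates a wrong prior (Zhang, 2022; Agarwal & Zhang, 2022), but its model-based form pays the log inverse prior mass near the true model. For well-separated models, this averages over $\psi$ to $H(\psi)+\mathrm{KL}(\psi\|\phi)$, and the entropy $H(\psi)$ can grow with the number of states.

Coverability gives bounds free of the number of states when a Bellman-complete value class is available (Xie et al., 2023). With only a policy class, the worst case is intractable (Sekhari et al., 2021; Jia et al., 2023). In particular, Krishnamurthy et al. (2025) prove a $2^{\Omega(L)}$ sample lower bound with $|\Pi|=2^L$ and constant coverability per layer.

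In this paper we bound an *exponential moment* of the regret using only $B$, $L$, $C$, $N$ and $\log|\Pi|$. By a change of measure, one agent then has a guarantee for every $\psi$, at a price of $\mathrm{KL}(\psi\|\phi)$ and without $H(\psi)$. We know of no earlier guarantee of this kind for MDPs. Our results are statistical, and we make no claim of computational efficiency.

## 2 Preliminaries

The finite state space has layers $\mathcal S_1,\dots,\mathcal S_L$, followed by a terminal state. The action set $\mathcal A$ is finite with $|\mathcal A|\ge2$, and the initial distribution $\rho$ is known. Write $\mathcal Z_l=\mathcal S_l\times\mathcal A$ and $\mathcal Z=\bigcup_l\mathcal Z_l$.

An MDP is a tuple $M=(M_1,\dots,M_L)$. At $z\in\mathcal Z_l$, the outcome $o=(r,s')$ is drawn from $M_l(\cdot|z)$. Rewards at layer $l$ lie in a fixed finite subset of $[0,b_l]$, and $B=\sum_l b_l>0$. Other rewards in $[0,b_l]$ can be randomly rounded to $\{0,b_l\}$ without changing any value.

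Let $\Pi$ be a finite set of possibly stochastic Markov policies. We write $Q_M^\pi(z)$ and $V_M^\pi(s)$ for value functions, $V_M^\pi=\mathbb E_{s\sim\rho}V_M^\pi(s)$ for the expected return, and $\mu_M^\pi(z)$ for the probability of visiting $z$. Define
$$C(M)=\sum_{z\in\mathcal Z}\max_{\pi\in\Pi}\mu_M^\pi(z).$$
This is the coverability coefficient of Xie et al. (2023), summed over layers. It satisfies $L\le C(M)\le|\mathcal Z|$.

The agent's prior is a product $\phi=\phi_1\otimes\dots\otimes\phi_L$, with arbitrary dependence inside each layer. Let $C$ be any constant with $C(M)\le C$ almost surely under $\phi$. Bars denote quantities in the mean MDP $\bar M=\mathbb E_\phi M$. For a mixture $q\in\Delta(\Pi)$, a superscript $q$ denotes the average over $\pi\sim q$.

The probability of a trajectory $X=(z_l,o_l)_{l\le L}$ contains one factor from each $M_l$. Its predictive law is therefore its law in $\bar M$, and the posterior $\phi^X$ is again a product:
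$$\phi_l^X(dM_l)=\ell_l\,\phi_l(dM_l),\qquad \ell_l=\frac{M_l(o_l|z_l)}{\bar M_l(o_l|z_l)}.\tag{1}$$
In particular, $\bar\mu^\pi=\mathbb E_\phi\mu_M^\pi$, so $C(\bar M)\le C$. The same holds for every posterior.

### 2.1 Regret

Let $\mathcal F_t$ be the history before episode $t$, and let $\phi^t$ be the belief obtained from (1). The agent chooses a mixture $q_t$, draws $\pi_t\sim q_t$, and receives the return $G_t\in[0,B]$. Its regret is
$$\mathrm{Reg}=NV_M^\Pi-\sum_{t=1}^NG_t,\qquad V_M^\Pi=\max_{\pi\in\Pi}V_M^\pi .$$
We write $\mathbb E_\psi$ when $M$ is drawn from $\psi$. The agent updates by (1) whatever $\psi$ is, and $\psi$ need not be a product. If $\Pi$ contains an optimal policy, then $\mathbb E_\phi\mathrm{Reg}$ is the usual Bayesian regret.

## 3 Nested K-Values

An exponential utility at temperature $\theta$ assigns a random payoff $Y$ the certainty equivalent $\theta\log\mathbb E e^{Y/\theta}$. We apply this operation to one layer at a time. For $\lambda>0$, set
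$$\theta_l=\frac{l}{(L+1)\lambda},\qquad l=1,\dots,L+1.$$
Starting from $K_0^\pi=V_M^\pi$, define
$$K_l^\pi=\theta_l\log\int e^{K_{l-1}^\pi/\theta_l}\,\phi_l(dM_l),\qquad
\Lambda(\phi,\lambda)=\log\Big(\frac1{|\Pi|}\sum_{\pi\in\Pi}e^{\lambda K_L^\pi}\Big),\tag{2}$$
and put $\Lambda(\phi,0)=0$. The value $K_l^\pi$ is a function of $\Theta_l=(\pi,M_{l+1},\dots,M_L)$, so $K_L^\pi$ depends only on $\pi$.

These values define a joint law $\tilde\phi$ of $(\pi,M)$, which we call the *risk-seeking belief*. First draw $\pi$ from the Boltzmann distribution $p(\pi)\propto e^{\lambda K_L^\pi}$. Then, for $l=L,\dots,1$, draw $M_l$ from
$$\tilde\phi(dM_l\mid\Theta_l)=e^{(K_{l-1}^\pi-K_l^\pi)/\theta_l}\,\phi_l(dM_l).\tag{3}$$
Write $\tilde{\mathbb E}$ for expectation under this law, and let $\tilde V=\tilde{\mathbb E}V_M^\pi$.

**Lemma 1.** *For $\lambda>0$ and $0\le\lambda'\le\lambda$, with $\tilde V$ computed at $\lambda$,*
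$$\text{(a)}\ \ \mathbb E_\phi e^{\lambda V_M^\Pi}\le|\Pi|\,e^{\Lambda(\phi,\lambda)},\qquad
\text{(b)}\ \ \Lambda(\phi,\lambda)-\Lambda(\phi,\lambda')\le(\lambda-\lambda')\tilde V.$$

All proofs are in Appendix B.

Several ingredients here are known. Tilting a posterior by value is the feel-good idea of Zhang (2022). Fractional powers of likelihood ratios are a classical route to Hellinger bounds (Zhang, 2006). The recursion (2) has the form of the Parisi recursion for spin glasses (Panchenko, 2013). Xu & Zeevi (2023) design beliefs for frequentist guarantees by optimizing an information ratio.

What we add is the use of temperatures that increase with the layer. Each increase makes $e^\Lambda$ contract in expectation, and together these contractions pay for the Bellman residuals of the risk-seeking belief.

## 4 Saddle-Point Problem

Given an uncertainty signal $\sigma$, the objective of O'Donoghue (2023) is
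$$J(\pi,\tau)=\bar V^\pi+\frac{\langle\bar\mu^\pi,\sigma^2\rangle}{2\tau}+\tau h^\pi,\qquad
h^\pi=\sum_{s,a}\bar\mu^\pi(s,a)H(\pi(s,\cdot)).$$
Let $\kappa=L\log|\mathcal A|$, so that $0\le h^\pi\le\kappa$. We extend $J$ linearly to mixtures and consider
$$\max_{q\in\Delta(\Pi)}g(q),\qquad g(q)=\inf_{\tau>0}\{J(q,\tau)+\kappa\tau\}.\tag{4}$$

This differs from the original game in two ways.

- The policy player may mix, which makes the outer problem concave for every $\Pi$.
- The risk player pays $\kappa\tau$. At fixed $\tau$ this leaves the policy gradient unchanged. Without it, a deterministic class would send $\tau$ to infinity and make the agent greedy.

Put $u=2\kappa\sigma^2$. Minimizing over $\tau$ gives $g(q)=\bar V^q+\sqrt{(1+h^q/\kappa)\langle\bar\mu^q,u\rangle}$. Hence (4) has a solution, and
$$\bar V^q+\sqrt{\langle\bar\mu^q,u\rangle}\ \le\ g(q)\ \le\ \bar V^q+\sqrt{2\langle\bar\mu^q,u\rangle}.\tag{5}$$

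It remains to choose $\sigma$. For $z\in\mathcal Z_l$, the Bellman residual of $Q_M^\pi$ in the mean MDP is
$$\delta_M^\pi(z)=Q_M^\pi(z)-\sum_{o=(r,s')}\bar M_l(o|z)\big(r+V_M^\pi(s')\big).$$
Telescoping $V_M^\pi(s_l)-r_l-V_M^\pi(s_{l+1})$ along a trajectory of $\pi$ in $\bar M$ gives
$$V_M^\pi-\bar V^\pi=\langle\bar\mu^\pi,\delta_M^\pi\rangle.\tag{6}$$
Our signal measures this residual under the risk-seeking belief:
$$\tilde\delta^\pi(z)=\tilde{\mathbb E}[\delta_M^\pi(z)\mid\pi],\qquad
w(z)=\sum_\pi p(\pi)\tilde\delta^\pi(z)^2,\qquad
\sigma^2(z)=\frac{C\,w(z)}{2\kappa}.\tag{7}$$

### 4.1 The connection to regret

With this signal, optimism can be proved and need not be assumed.

**Lemma 2.** *If $g(q)\ge g(p)$, and in particular if $q$ solves (4), then*
$$\tilde V\le g(q)\le\bar V^q+\sqrt{2C\langle\bar\mu^q,w\rangle}.$$

Lemmas 1 and 2 and Jensen's inequality give the one-episode bound
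$$\mathbb E_\phi\big(V_M^\Pi-V_M^q\big)\le\inf_{\tau>0}\big\{J(q,\tau)+\kappa\tau-\bar V^q\big\}+\frac{\log|\Pi|}{\lambda}.$$
This is the counterpart of Theorem 1 of O'Donoghue (2023). The infimum is the optimism term, and the distance term has been replaced by $\log|\Pi|/\lambda$. No duality assumption is used.

The next lemma is the main step. It charges the bonus collected by any policy to the potential $e^\Lambda$.

**Lemma 3.** *Let $X$ be a trajectory of any Markov policy $\pi'$ in $\bar M$. Then*
$$\mathbb E\,e^{\Lambda(\phi^X,\lambda)-\Lambda(\phi,\lambda)}\le1-\frac{\langle\bar\mu^{\pi'},w\rangle}{4(L+1)B^2}.$$

Our agent (Appendix A) has one parameter, $\eta>0$. In episode $t$ it solves (4) with the signal (7), computed from $\phi^t$ at $\lambda=\eta t$.

**Theorem 1.** *For every product prior $\phi$, finite class $\Pi$, $\eta>0$ and $N\ge1$, this agent satisfies*
$$\frac2\eta\log\mathbb E_\phi\,e^{\eta\,\mathrm{Reg}/2}\le\frac{\log|\Pi|}{\eta}+5\eta B^2LCN.\tag{8}$$
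*Consequently, for all laws $\psi$ simultaneously,*
$$\mathbb E_\psi\mathrm{Reg}\le\frac{\log|\Pi|+2\,\mathrm{KL}(\psi\|\phi)}{\eta}+5\eta B^2LCN.\tag{9}$$

The proof uses only that $g(q_t)\ge g(p)$ in each episode. The game therefore need not be solved exactly, and playing the Boltzmann distribution $p$ is already enough.

**Corollary 1.** *Fix $k>0$ and set*
$$\eta=\sqrt{\frac{\log|\Pi|+2k}{5B^2LCN}},\qquad \mathcal R=5B\sqrt{LCN(\log|\Pi|+2k)}.$$
*Then $\mathbb E_\psi\mathrm{Reg}\le\mathcal R$ whenever $\mathrm{KL}(\psi\|\phi)\le k$, and $\mathbb P_\phi(\mathrm{Reg}>\mathcal R)\le e^{-k}$.*

For example, $\psi$ may be $\phi$ conditioned on an unknown event of probability $e^{-k}$, however that event couples the layers. When $\psi$ is a point mass, we obtain a frequentist bound of the feel-good type. The gain over such bounds occurs when $\psi$ is diffuse, so that $H(\psi)$ is much larger than $\log|\Pi|+k$.

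### 4.2 Function approximation

Theorem 1 needs neither realizability nor completeness. Expected regret against the unrestricted optimum $V_M^\star$ equals
$$\mathbb E_\psi\mathrm{Reg}+N\,\mathbb E_\psi(V_M^\star-V_M^\Pi).$$
Every agent that plays from $\Pi$ pays the second term, so this approximation error cannot be reduced.

Infinite classes can be discretized. Two policies within total variation $1/(LN)$ at every state have values within $B/N$. For a class that is Lipschitz in $D$ bounded parameters, running the agent on a net replaces $\log|\Pi|$ by $\tilde O(D)$ and adds at most $B$ to the regret.

As an example, suppose that each transition matrix has rank at most $d$, almost surely under $\phi$. Choose a basis of rows of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus $\sum_{s'}\max_zP_l(s'|z)\le d$, and we may take $C=Ld|\mathcal A|$. Corollary 1 gives
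$$\mathbb E_\psi\mathrm{Reg}\le5BL\sqrt{d|\mathcal A|N(\log|\Pi|+2k)}.$$
The features may be unknown and drawn from an arbitrarily rich family.

### 4.3 The tabular case

If $\Pi$ contains all deterministic policies, then $\log|\Pi|$ is large and Corollary 1 can be weaker than a tabular bound. In that case we use the same game with a count-based signal. Let $n(z)$ be the number of earlier visits to $z$.

**Theorem 2.** *Let $\Pi$ contain all deterministic policies, and let $\iota=\log(8|\mathcal Z|N^2)$. An agent that solves (4) in every episode with*
$$\sigma^2(z)=\frac{72B^2\iota}{\kappa\max\{n(z),1\}}$$
*has $\mathbb E_\phi\mathrm{Reg}\le18B\iota\sqrt{|\mathcal Z|N}$.*

For rewards in $[0,1]$ this is $\tilde O(\sqrt{L|\mathcal S||\mathcal A|T})$ for every $T$. Up to logarithms, it improves Corollary 1 of O'Donoghue (2023) by $\sqrt L$ and equals the minimax rate (Domingues et al., 2021).

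Other algorithms already attain this rate (Zhang et al., 2024), and Zamir et al. (2026) remove the logarithms for large $N$. Theorem 2 shows that the risk-seeking game attains it too. That a $1/n$ bonus can suffice without variance estimates was shown by Lee & Oh (2025).

## 5 Lower Bounds

Standard Bayesian agents do not satisfy Corollary 1. The following example is a version of the failure described by Zhang (2022).

**Proposition 1.** *For every $k\ge1$ there is a two-armed bandit with $B=L=1$, $C=|\Pi|=2$ and $\mathrm{KL}(\psi\|\phi)=k$ that has the following property. For all $N\le e^k/2$, both Thompson sampling and the Bayes-optimal agent for $\phi$ have $\mathbb E_\psi\mathrm{Reg}\ge N/4$.*

On this instance Corollary 1 gives $O(\sqrt{Nk})$. In general, the square-root dependence on $k$ is necessary even for an agent that knows $\psi$.

**Proposition 2.** *For every $N\ge2$ there are a class $\Pi$, a product prior $\phi$ and a law $\psi$ with*
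$$B=1,\qquad L,\ C,\ \log|\Pi|=O(\log N),\qquad \mathrm{KL}(\psi\|\phi)=O(N\log^2N),$$
*such that every agent has $\mathbb E_\psi\mathrm{Reg}\ge N/4$.*

This rules out any bound $B\,\mathrm{poly}(L,C,\log|\Pi|)\,(1+k)^a\sqrt N$ with $a<1/2$. The construction adapts the rich-observation locks of Sekhari et al. (2021) and Krishnamurthy et al. (2025), using short keys to keep the divergence small.

For $L=1$, every prior is a product and we may take $C=|\mathcal A|$. With constant $k$, Corollary 1 then matches the contextual bandit lower bound $\Omega(\sqrt{|\mathcal A|N\log|\Pi|/\log|\mathcal A|})$ of Agarwal et al. (2012), up to a factor $\sqrt{\log|\mathcal A|}$.

## 6 Conclusion

A nested exponential utility supplies an explicit uncertainty signal for the risk-seeking game. The resulting agent competes with any finite policy class at a cost governed by coverability and $\log|\Pi|$. The guarantee holds in exponential moment, so it survives an incorrect prior.

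## A Main algorithm

**Input:** product prior $\phi^1=\phi$, class $\Pi$, coverability bound $C$, and $\eta>0$.

For $t=1,\dots,N$:

1. Form the risk-seeking belief (2)–(3) from $\phi^t$ with $\lambda=\eta t$.
2. Compute the signal (7).
3. Let $q_t$ solve (4), or take any $q_t$ with $g(q_t)\ge g(p)$.
4. Draw $\pi_t\sim q_t$, run it for one episode, and obtain $\phi^{t+1}$ from (1).

If an outcome has predictive probability zero, the agent may continue arbitrarily. This almost surely does not happen when $\mathrm{KL}(\psi\|\phi)<\infty$.

## B Proofs

We use the Gibbs variational formula. For bounded $f$,
$$\log\mathbb E_Pe^f=\max_Q\{\mathbb E_Qf-\mathrm{KL}(Q\|P)\},$$
and the maximum is attained at $dQ\propto e^f\,dP$.

### Proof of Lemma 1

(a) Since $\lambda\theta_l\le1$, Jensen's inequality gives
$$e^{\lambda K_l^\pi}=\Big(\int e^{K_{l-1}^\pi/\theta_l}\,d\phi_l\Big)^{\lambda\theta_l}\ge\int e^{\lambda K_{l-1}^\pi}\,d\phi_l .$$
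Iterating gives $e^{\lambda K_L^\pi}\ge\mathbb E_\phi e^{\lambda V_M^\pi}$. Now sum over $\pi$.

(b) For a law $\xi$ of $(\pi,M)$ with policy marginal $\xi_\Pi$, define
$$\Omega(\xi)=\mathrm{KL}(\xi_\Pi\|\mathrm{Unif}(\Pi))+\sum_{l=1}^L\frac l{L+1}\,\mathbb E_\xi\,\mathrm{KL}\big(\xi(dM_l|\Theta_l)\,\|\,\phi_l\big).$$
The Gibbs formula, applied conditionally on $\Theta_l$, gives
$$\lambda\mathbb E_\xi K_l^\pi\ge\lambda\mathbb E_\xi K_{l-1}^\pi-\frac l{L+1}\,\mathbb E_\xi\,\mathrm{KL}\big(\xi(dM_l|\Theta_l)\,\|\,\phi_l\big).$$
It also gives $\Lambda(\phi,\lambda)\ge\lambda\mathbb E_\xi K_L^\pi-\mathrm{KL}(\xi_\Pi\|\mathrm{Unif}(\Pi))$. All of these are equalities at $\xi=\tilde\phi$. Adding them,
$$\Lambda(\phi,\lambda)=\max_\xi\{\lambda\mathbb E_\xi V_M^\pi-\Omega(\xi)\}=\lambda\tilde V-\Omega(\tilde\phi).$$
The function $\Omega$ does not depend on $\lambda$, and the variational expression is also valid at $\lambda=0$. Hence $\Lambda(\phi,\lambda')\ge\lambda'\tilde V-\Omega(\tilde\phi)$. Subtracting proves (b). ∎

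### Proof of Lemma 2

This is a decoupling argument in the style of Russo & Van Roy (2016). Let $\nu(z)=\max_{\pi\in\Pi}\bar\mu^\pi(z)$, so that $\sum_z\nu(z)\le C$. By (6) and two applications of Cauchy–Schwarz,
$$\begin{aligned}
\tilde V-\bar V^p&=\sum_z\sum_\pi p(\pi)\bar\mu^\pi(z)\tilde\delta^\pi(z)
\le\sum_z\Big(\sum_\pi p(\pi)\bar\mu^\pi(z)^2\Big)^{1/2}\sqrt{w(z)}\\
&\le\sum_z\sqrt{\nu(z)\bar\mu^p(z)w(z)}\le\sqrt{C\langle\bar\mu^p,w\rangle}.
\end{aligned}$$
Since $u=Cw$, the lower bound in (5) gives $\tilde V\le g(p)\le g(q)$. The upper bound in (5) gives the other inequality. ∎

### Proof of Lemma 3

In this proof, $(\pi,M)\sim\tilde\phi$ is drawn **independently** of $X$, and $\mathbb E$ averages over both. Write $K_l$ for $K_l^\pi$, and $K_l'$ for the same quantity computed from $\phi^X$. Define
$$R_l=e^{(K_l'-K_l)/\theta_{l+1}}\quad(0\le l\le L),\qquad W_l=e^{(K_l'-K_l)/\theta_l}\quad(1\le l\le L).$$
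Let $D_l=\mathbb E(\sqrt{W_l}-1)^2$ and $D_0=0$.

*Step 1: a recursion.* We have $R_0=1$. Equations (1)–(3) give
$$W_l=\int\ell_l\,R_{l-1}\,e^{(K_{l-1}-K_l)/\theta_l}\,d\phi_l=\mathbb E[\ell_lR_{l-1}\mid\Theta_l,X],\qquad R_l=W_l^{l/(l+1)}.\tag{10}$$
Since $\theta_{L+1}=1/\lambda$, we have $e^{\Lambda(\phi^X,\lambda)-\Lambda(\phi,\lambda)}=\mathbb E[R_L\mid X]$. It therefore suffices to bound $\mathbb ER_L$.

If $\bar M_l(o|z)=0$, then $M_l(o|z)=0$ almost surely under $\phi$, and hence under $\tilde\phi$. As $o_l\sim\bar M_l(\cdot|z_l)$, it follows that
$$\mathbb E[\ell_l\mid\pi,M,(z_j,o_j)_{j<l},z_l]=1.\tag{11}$$
The variable $R_{l-1}$ is determined by the conditioning in (11). Thus $\mathbb EW_l=\mathbb ER_{l-1}$.

*Step 2: contraction.* For $x\ge0$, apply the AM–GM inequality to $l-1$ copies of $x$ and two copies of $\sqrt x$:
$$(l+1)x^{l/(l+1)}\le(l-1)x+2\sqrt x=lx+1-(\sqrt x-1)^2.$$
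Taking $x=W_l$ gives $(l+1)\mathbb ER_l\le l\,\mathbb ER_{l-1}+1-D_l$. This telescopes to
$$\mathbb ER_L\le1-\frac1{L+1}\sum_{l=1}^LD_l.\tag{12}$$

*Step 3: isolating one layer.* Let $\tilde M_l=\tilde{\mathbb E}[M_l\mid\Theta_l]$ and
$$A_l=\mathbb E[\ell_l\mid\Theta_l,X]=\frac{\tilde M_l(o_l|z_l)}{\bar M_l(o_l|z_l)}.$$
By (10) and the reverse triangle inequality in conditional $L^2$,
$$(\sqrt{W_l}-\sqrt{A_l})^2\le\mathbb E\big[\ell_l(\sqrt{R_{l-1}}-1)^2\,\big|\,\Theta_l,X\big].$$
By (11), the right side has mean $\mathbb E(\sqrt{R_{l-1}}-1)^2$. This is zero for $l=1$. For $l>1$ it is at most $D_{l-1}$, because $R_{l-1}$ lies between $1$ and $W_{l-1}$. Hence
$$\mathbb E(\sqrt{A_l}-1)^2\le2D_l+2D_{l-1}.\tag{13}$$

*Step 4: the residual.* For $z\in\mathcal Z_l$, the function $Y(o)=r+V_M^\pi(s')$ takes values in $[0,B]$ and is determined by $\Theta_l$. By the Bellman equation and the tower property,
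$$\tilde\delta^\pi(z)=\tilde{\mathbb E}\Big[\sum_o(\tilde M_l-\bar M_l)(o|z)\,Y(o)\,\Big|\,\pi\Big].$$
For probability vectors $P$ and $Q$,
$$|\langle P-Q,Y\rangle|\le\tfrac B2\|P-Q\|_1\le B\|\sqrt P-\sqrt Q\|_2.$$
Jensen's inequality now gives
$$\sum_{z\in\mathcal Z_l}\bar\mu^{\pi'}(z)w(z)
\le B^2\sum_{z\in\mathcal Z_l}\bar\mu^{\pi'}(z)\,\tilde{\mathbb E}\Big\|\sqrt{\tilde M_l(\cdot|z)}-\sqrt{\bar M_l(\cdot|z)}\Big\|_2^2
=B^2\,\mathbb E(\sqrt{A_l}-1)^2.$$
Summing over $l$ and using (13), we get $\langle\bar\mu^{\pi'},w\rangle\le4B^2\sum_lD_l$. Substituting into (12) completes the proof. ∎

### Proof of Theorem 1 and Corollary 1

First let $M\sim\phi$. Denote by $\tilde V_t$, $\bar V_t$ and $x_t$ the values of $\tilde V$, $\bar V^{q_t}$ and $\langle\bar\mu^{q_t},w\rangle$ in episode $t$. All three are determined by $\mathcal F_t$. Put $\gamma=1/(4(L+1)B^2)$ and
$$Z_n=\exp\Big(\Lambda(\phi^{n+1},\eta n)-\sum_{t=1}^n(\eta\tilde V_t-\gamma x_t)\Big),\qquad Z_0=1.$$
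Lemma 1(b), applied to $\phi^t$ with $\lambda=\eta t$ and $\lambda'=\eta(t-1)$, gives
$$\frac{Z_t}{Z_{t-1}}\le\exp\big(\Lambda(\phi^{t+1},\eta t)-\Lambda(\phi^t,\eta t)+\gamma x_t\big).$$
Given $\mathcal F_t$ and $\pi_t$, the trajectory is distributed as in the mean MDP of $\phi^t$. Averaging Lemma 3 over $\pi_t\sim q_t$,
$$\mathbb E[Z_t/Z_{t-1}\mid\mathcal F_t]\le(1-\gamma x_t)e^{\gamma x_t}\le1.$$
Hence $\mathbb E_\phi Z_N\le1$.

By Lemma 2 and maximization over $x_t\ge0$,
$$\eta\tilde V_t-\gamma x_t\le\eta\bar V_t+\eta\sqrt{2Cx_t}-\gamma x_t\le\eta\bar V_t+2\eta^2B^2(L+1)C.$$
By Lemma 1(a), $\mathbb E[e^{\eta NV_M^\Pi}\mid\mathcal F_{N+1}]\le|\Pi|e^{\Lambda(\phi^{N+1},\eta N)}$. Combining these two bounds with $\mathbb E_\phi Z_N\le1$,
$$\mathbb E_\phi\exp\Big(\eta\sum_t(V_M^\Pi-\bar V_t)\Big)\le|\Pi|\,e^{2\eta^2B^2(L+1)CN}.\tag{14}$$

The return $G_t\in[0,B]$ has mean $\bar V_t$ given $\mathcal F_t$. Hoeffding's lemma therefore gives
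$$\mathbb E_\phi\exp\Big(\eta\sum_t(\bar V_t-G_t)\Big)\le e^{\eta^2B^2N/8}.\tag{15}$$
The exponents on the left of (14) and (15) add up to $\eta\,\mathrm{Reg}$. By Cauchy–Schwarz,
$$2\log\mathbb E_\phi e^{\eta\mathrm{Reg}/2}\le\log|\Pi|+\eta^2B^2N\big(2(L+1)C+\tfrac18\big).$$
Since $L,C\ge1$, the last bracket is at most $5LC$. This proves (8).

The law of the history given $M$ is the same under $\psi$ and under $\phi$. The two joint laws of $(M,\mathcal F_{N+1})$ thus have divergence $\mathrm{KL}(\psi\|\phi)$. The Gibbs formula gives
$$\tfrac\eta2\,\mathbb E_\psi\mathrm{Reg}\le\mathrm{KL}(\psi\|\phi)+\log\mathbb E_\phi e^{\eta\mathrm{Reg}/2},$$
which proves (9).

By (8) and Markov's inequality, the regret exceeds $(\log|\Pi|+2k)/\eta+5\eta B^2LCN$ with $\phi$-probability at most $e^{-k}$. By (9), the same quantity bounds $\mathbb E_\psi\mathrm{Reg}$ when $\mathrm{KL}(\psi\|\phi)\le k$. At the stated $\eta$ it equals $2\sqrt5\,B\sqrt{LCN(\log|\Pi|+2k)}\le\mathcal R$. ∎

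### Proof of Theorem 2

We combine posterior resampling with the total-variance argument of Azar et al. (2017). Goo & Hong (2026) use a related combination. Here independence lets us resample a single layer.

We use Theorems 3 and 10 of Maurer & Pontil (2009). Consider $n\ge2$ i.i.d. variables in $[0,B]$ with mean $m$ and standard deviation $\varsigma$. With probability at least $1-4e^{-\iota}$, their sample mean $\hat m$ and unbiased sample variance $\hat\varsigma^2$ satisfy
$$|\hat m-m|\le\varsigma\sqrt{2\iota/n}+\frac{B\iota}{3n},\qquad|\hat\varsigma-\varsigma|\le B\sqrt{\frac{2\iota}{n-1}}.\tag{16}$$

Fix an episode $t$. Let $\pi^\star$ be a deterministic policy that is optimal at every state of $M$, with a fixed tie-breaking rule. For $z\in\mathcal Z_l$, put $Y(o)=r+V_M^\star(s')$ and
$$\delta(z)=\delta_M^{\pi^\star}(z),\qquad v(z)=\sum_o\bar M_l(o|z)\big(Y(o)-Q_M^\star(z)\big)^2,\qquad y(z)=\frac{\iota}{\max\{n(z),1\}}.$$

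*Step 1: one state-action pair.* Call $M$ typical at $z$ if $n(z)\le1$, or if (16) holds for the values of $Y$ at the outcomes observed from $z$. Here $m$ and $\varsigma$ are computed under $M_l(\cdot|z)$. Given $M$, these outcomes form a prefix of an i.i.d. sequence. By a union bound over its length, $M$ is atypical at $z$ with probability at most $4Ne^{-\iota}$.

Obtain $M'$ from $M$ by redrawing layer $l$ from $\phi_l^t$. Then $(M',\mathcal F_t)$ has the same law as $(M,\mathcal F_t)$. The two models share the function $Y$, because it depends only on later layers. Let $m'$ and $\varsigma'$ be its mean and standard deviation under $M_l'(\cdot|z)$.

If both models are typical and $n(z)\ge2$, then $|\varsigma-\varsigma'|\le4B\sqrt y$, and so
$$m-m'\le(\varsigma+\varsigma')\sqrt{2y}+\tfrac23By\le3\varsigma'\sqrt y+7By.$$
The final bound is trivial for $n(z)\le1$. We have $m=Q_M^\star(z)$. Given $(M,\mathcal F_t)$, the mean of $m-m'$ is $\delta(z)$, and the mean of $\varsigma'^2$ is at most $v(z)$. Therefore
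$$\delta(z)\le3\sqrt{v(z)y(z)}+7By(z)+B\zeta(z),\tag{17}$$
where $\zeta(z)$ is the conditional probability that either model is atypical. The sum $\Xi=\sum_z\zeta(z)$ satisfies $\mathbb E\,\Xi\le8|\mathcal Z|Ne^{-\iota}=1/N$.

*Step 2: summing along a trajectory.* Fix $(M,\mathcal F_t)$, and set $D=\langle\bar\mu^{\pi^\star},\delta^+\rangle$ and $W=\langle\bar\mu^{\pi^\star},y\rangle$. Run $\pi^\star$ in $\bar M$, and let $U_l=\sum_{j<l}r_j+V_M^\star(s_l)\in[0,B]$. Given the trajectory up to $z_l$, the increment $U_{l+1}-U_l$ has mean $-\delta(z_l)$ and second moment $v(z_l)$. Sum the identity
$$(U_{l+1}-U_l)^2=U_{l+1}^2-U_l^2-2U_l(U_{l+1}-U_l)$$
over $l$ and take expectations. This gives $\langle\bar\mu^{\pi^\star},v\rangle\le B^2+2BD$. By (17) and Cauchy–Schwarz,
$$D\le3\sqrt{(B^2+2BD)W}+7BW+B\Xi\le3B\sqrt W+\tfrac12D+16BW+B\Xi.$$
By (6), $V_M^\star-\bar V^{\pi^\star}\le\min\{B,D\}$. Since $\min\{1,32W\}\le6\sqrt W$, we obtain
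$$V_M^\star-\bar V^{\pi^\star}\le12B\sqrt W+2B\Xi.$$

*Step 3: summing over episodes.* The chosen signal has $u=144B^2y$. Let $p^\star$ be the posterior law of $\pi^\star$. Jensen's inequality and (5) give
$$\mathbb E[V_M^\star-2B\Xi\mid\mathcal F_t]\le g(p^\star)\le g(q_t)\le\bar V^{q_t}+17B\sqrt{\langle\bar\mu^{q_t},y\rangle}.$$
The quantity $\bar\mu^{q_t}(z)$ is the probability, given $\mathcal F_t$, of visiting $z$ in episode $t$. Summing the harmonic series at each $z$,
$$\mathbb E\sum_t\langle\bar\mu^{q_t},y\rangle\le\iota|\mathcal Z|(2+\log N)\le\iota^2|\mathcal Z|.$$
By Cauchy–Schwarz, the expected regret is at most $17B\iota\sqrt{|\mathcal Z|N}+2B$. The claim follows because $\iota\ge2$. ∎

### Proof of Proposition 1

Arm 1 always pays $1/2$. With prior probability $e^{-k}$, arm 2 always pays $1$, and otherwise it always pays $0$. Let $\psi$ be the point mass on the first case.

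Thompson sampling never tries arm 2 with probability at least $1-Ne^{-k}\ge1/2$. Its regret is then $N/2$, and it is nonnegative otherwise.

For the Bayes-optimal agent, consider first trying arm 2 with $n\le N$ episodes left. This changes the expected return under $\phi$ by at most $\frac12\big(ne^{-k}-(1-e^{-k})\big)<0$. So this agent never tries arm 2. ∎

### Proof of Proposition 2

Let $L=1+\lceil\log_2(4N)\rceil$ and $\mathcal A=\{0,1\}$. Let $m$ be the least power of two with $m\ge2LN^2$. Draw $a^*\in\{0,1\}^{L-1}$ uniformly. Independently for each $l=2,\dots,L$, draw a uniform polynomial of degree less than $N$ over $\mathbb F_m$, and let $f_l(i)$ be the first bit of its value at $i$. The values of $f_l$ at any $N$ distinct points are independent fair bits.

Layer 1 has a single state, which is *good*. For $2\le l\le L$, let $\mathcal S_l=\mathbb F_m\times\{0,1\}$, and call $(i,x)$ good if $x=f_l(i)$. From layer $l<L$, the next index is uniform. Under action $a_l^*$, the next bit is chosen so that the new state is good exactly when the current state is good. Under the other action, the next bit is uniform. The only reward is $1$ at a good state of layer $L$.

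This defines $\psi$. Let $\phi$ be the product of its layer marginals. Let $\Pi$ consist of the $2^{L-1}$ fixed action sequences, with action $0$ in the last layer. The sequence $a^*$ has value $1$.

Every transition probability into layers $2,\dots,L$ is at most $1/m$, so we may take $C=4L$. Each $M_l$ is determined by at most one bit and two polynomials. Hence
$$\mathrm{KL}(\psi\|\phi)=\sum_lH(M_l)-H(M)\le L(\log2+2N\log m)=O(N\log^2N).$$

The indices visited in all episodes can be drawn in advance, independently of $M$. With probability at least $1-LN^2/(2m)\ge3/4$, no index repeats within a layer. Condition on such indices.

Each observed bit is then masked by a fresh key bit. It is therefore uniform and independent of $a^*$, of the goodness of the states visited so far, and of all earlier observations. The reward is $1$ if the agent plays all of $a^*$, and is a fresh fair bit otherwise.

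Until the agent first plays $a^*$, its observations can thus be coupled with pure noise independent of $a^*$. The probability that it ever plays $a^*$ is at most $N2^{-(L-1)}\le1/4$. Its conditional expected regret is therefore at least $3N/8$. Regret is always nonnegative in this instance, so $\mathbb E_\psi\mathrm{Reg}\ge9N/32\ge N/4$. ∎

## C Future work

We do not know whether the explicit factor $\sqrt L$ in Corollary 1 is necessary. The tuning of $\eta$ uses $N$ and a budget $k$. If the true divergence exceeds that budget, (9) still applies but grows linearly in the divergence. Finally, we have assumed exact access to the integrals in (2). A guarantee for an implementation based on ensembles and stochastic gradients remains open.
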